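# Provable Limits of Subspace Clustering: When LRR Cannot Help SSC

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-Rank Sparse Subspace Clustering (LRSSC) adds a nuclear norm to the $\ell_1$ objective of Sparse Subspace Clustering (SSC). We prove converses to the guarantees of Wang, Xu and Leng for this method. They cover every zero-diagonal program whose convex penalty is a column-wise symmetric term plus a spectral term, under mild regularity conditions.

Draw $L$ random $d$-dimensional subspaces of $\mathbb R^n$ and $m=\kappa d$ random unit vectors from each. Suppose that $d\le n/2$, that $m$ is polynomial in $d$, and that $\kappa$ exceeds every power of $\log(mL)$. Then there is a sharp threshold at $d/n=\log\kappa/\log(\kappa L)$. Below it, SSC and suitably weighted LRSSC separate all subspaces. Above it, no penalty in the class separates even one. Up to a constant factor, the converse needs only $\kappa\ge2$ and $d\gtrsim\log(mL)$. In the sharp regime, if also $d=o(n)$ and $d/n$ is a fixed fraction of the threshold, the critical $\ell_1$ weight of LRSSC is $L^{d/2n}/\sqrt m$ up to a factor $\kappa^{o(1)}$.

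## 1 Introduction

Self-expressive methods cluster points from a union of subspaces by writing each point as a combination of the others. SSC [2] penalizes the coefficient matrix by its $\ell_1$ norm, and Low-Rank Representation (LRR) [3] by its nuclear norm. The ideal matrix is block diagonal with low-rank blocks, so it has both kinds of structure. This led Wang, Xu and Leng [1] to LRSSC, which adds the two penalties.

For $N=mL$ random points, [1] shows that LRSSC with a large enough $\ell_1$ weight separates the subspaces when $d<n\log\kappa/(96\log N)$. This is of the same order as the SSC guarantee of Soltanolkotabi and Candès [4]. Both conditions are only sufficient, and the certificate in [1] makes no use of the off-diagonal blocks of the nuclear norm's subgradient. A better certificate, weight or pair of penalties might therefore reach larger dimensions. The conflict between separation and dense connections that [1] observes also lacks a lower bound there.

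We show that the order of the guarantee cannot be improved when $\kappa L$ is at least a power of $d$ and $d\gtrsim\log N$ (Theorem 2). In the regime of the abstract we find the exact constant, which the $\ell_1$ norm alone already attains (Theorem 3). We then show that, with many subspaces, separation forces the solution to be sparse and to have a large nuclear norm (Theorem 4). The lower bounds hold for all penalties in the class at once, even those tuned with knowledge of the labels.

Oymak et al. [7] and Kliesch et al. [8] proved that combining norms gives no order-wise gain in compressed sensing. There a fixed signal is recovered from independent measurements. Here no target matrix is given, and the data serve as both dictionary and signal. Lu et al. [6] prove block diagonality for large classes of penalties on independent subspaces. You et al. [5] characterize separation for the elastic net through its dual point, using the fact that the columns decouple. A spectral penalty couples the columns, which is our main difficulty. Our comparison of $\ell_1$ costs inside and outside a subspace builds on the outlier analysis of [4]. Our kernel matrix estimate uses the decoupling technique of [9, 10].

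## 2 Problem Setup

**Notations.** The matrix $X\in\mathbb R^{n\times N}$ has unit columns $x_j$. Those indexed by $I_\ell$ lie in the subspace $\mathcal S_\ell$ and form $X^{(\ell)}$, for $\ell=1,\dots,L$ with $L\ge2$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm. The $j$th column of $C$ is $c_j$.

**Method.** We study
$$\min_C\ f(C)\quad\text{s.t.}\quad X=XC,\quad \operatorname{diag}(C)=0. \tag{1}$$
LRSSC is the case $f(C)=\|C\|_*+\lambda\|C\|_1$ with $\lambda\ge0$. SSC is the case $f(C)=\|C\|_1$.

**Definition 1** (Admissible penalty). A penalty $f=f_1+f_2$, with $f_1,f_2$ finite and convex on $\mathbb R^{N\times N}$, is *admissible* if:

1. $f_1$ is invariant under signed permutations of the entries of any single column.
2. $f_2(C)=F(\sigma(C))$, where $\sigma(C)$ lists the singular values. Here $F$ is convex, is invariant under signed permutations, and has a partial derivative in each coordinate wherever that coordinate is nonzero.
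3. Replacing a nonzero column of $C$ by zero strictly decreases $f$.

**Example 1.** SSC, LRSSC, the squared Frobenius norm and the elastic net are admissible. So is any sum of symmetric norms of the columns, with a separate weight for each column, plus a Schatten $p$-norm with $1\le p<\infty$.

**Criterion of success.** A matrix $C$ *isolates* $\mathcal S_\ell$ if $C_{ij}=C_{ji}=0$ for all $i\in I_\ell$ and $j\notin I_\ell$. The Self-Expressiveness Property (SEP) of [1] says that $C$ isolates every subspace.

## 3 Theoretical Limits

### 3.1 The Deterministic Setup

Our necessary condition involves the points *outside* a subspace.

**Definition 2** (Order-$k$ inradius). For $1\le k\le N-|I_\ell|$, let $r_k^{(\ell)}$ be the minimum, over unit $u\in\mathbb R^n$, of the $\lceil k\rceil$th largest of the numbers $|\langle x_i,u\rangle|$, $i\notin I_\ell$.

For $k=1$ this is the inradius of the symmetric convex hull of those points.

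**Theorem 1** (Necessary condition). *Let $f$ be admissible, and let a minimizer $C$ of (1) isolate $\mathcal S_\ell$, with diagonal block $B$. Put $\varphi_j=[(B^TB)^{1/2}]_{jj}$. Then for every $j\in I_\ell$ and every $k$,*
$$\min\{\|c_j\|_1,\ \sqrt k\,\varphi_j\}\cdot r_k^{(\ell)}\le1. \tag{2}$$
*For LRSSC, moreover,*
$$(\lambda\|c_j\|_1+\varphi_j)\,r_k^{(\ell)}\le\lambda+1/\sqrt k. \tag{3}$$

The proof uses symmetry to show that, across the boundary of the block, every subgradient is bounded like a subgradient of LRSSC. All proofs are in the supplementary material.

**Remark 1.** The $\varphi_j$ sum to $\|B\|_*$, so $\varphi_j$ is the share of column $j$ in the nuclear norm. Condition (2) does not mention $f$. One column that is expensive in both senses rules out $B$ for all admissible penalties.

### 3.2 Randomized Results

**Definition 3** (Random model). The subspaces are independent and uniform of dimension $d$. Each contains $m$ independent uniform unit vectors. We put $\kappa=m/d$ and $N=mL$.

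**Theorem 2** (Converse at every sampling density). *There is an absolute constant $K$ with the following property. Suppose that $\kappa\ge2$, $d\ge K\log N$ and*
$$d\ \ge\ K\,\frac{n\log\kappa}{\log(\kappa L)}.$$
*Then, with probability at least $1-1/N$, no minimizer of (1), for any admissible penalty, isolates any subspace.*

Since $N=d\kappa L$, this matches the guarantee of [1] up to a constant when $\kappa L$ is at least a fixed power of $d$.

For sharp constants we let $d\to\infty$ and assume, for a fixed integer $A$,
$$d\le n/2,\qquad m\le d^A,\qquad \kappa\to\infty,\qquad \log\log N=o(\log\kappa). \tag{H}$$
The first condition says that the subspaces are pairwise disjoint almost surely. The others give $\log N=\kappa^{o(1)}=d^{o(1)}$. "With high probability" (w.h.p.) means with probability tending to one. Define
$$\alpha=\frac dn,\qquad \theta=\frac{d\log(\kappa L)}{n\log\kappa},\qquad \tau(s)=\sqrt{\frac{2s\log\kappa}{d}}.$$
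In the next two lemmas, $\eta\in(0,1/10]$ is fixed and $s$ is deterministic but may depend on $d$.

**Lemma 1** (Inradius bound). *Assume (H) and $L\ge\kappa$. Let $s\in[\eta,3]$ and $s^*=\min\{\theta-\alpha s,\,2\}\ge2\eta$. Then w.h.p. $r^{(\ell)}_{d\kappa^s}\ge\tau(s^*-\eta)$ for all $\ell$.*

**Lemma 2** (The two norms cannot both be small). *Assume (H). Let $s\in[\eta,1]$ and $\gamma=\min\{\eta,1/A\}/5$. W.h.p., for every $\ell$, every zero-diagonal $B$ with $X^{(\ell)}B=X^{(\ell)}$, and every submatrix $B_J$ formed by a set $J$ of columns,*
$$|J|\ \le\ \tau(s+\eta)\,\|B_J\|_1+\kappa^{(1-s)/2-\gamma}\,\|B_J\|_*.$$

With Theorem 1, these lemmas give the first half of our main result.

**Theorem 3** (Sharp threshold). *Assume (H) and fix $\varepsilon\in(0,1)$.*

*(a) If $\theta\ge1+\varepsilon$, then w.h.p. no minimizer of (1), for any admissible penalty, isolates any subspace.*

*(b) If $\theta\le1-\varepsilon$, then w.h.p. every minimizer of SSC has SEP. The same holds for LRSSC with any deterministic weight $\lambda\ge\kappa^{(\theta+\varepsilon)/2}/\sqrt m$. In that case every diagonal block also satisfies $\|B\|_*\le\lambda m\sqrt d$.*

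**Example 2.** Let $m=d^2$ and $L=d^3$. The guarantee in [1] reaches $d/n<1/480$. Theorem 3 shows that the true limit is $d/n=1/4$, for SSC, for the best-tuned LRSSC, and for the whole admissible class.

**Remark 2** (Minimax incoherence). The proof of (b) rests on the freedom, introduced in [1], to tilt a dual vector out of its subspace. By linear programming duality, inequality (11) below bounds the resulting minimax incoherence. This is what replaces $\log N$ by $\log(\kappa L)$.

## 4 Separation versus Density

Below the threshold, one might hope that the nuclear norm yields dense blocks resembling the LRR solution, whose nuclear norm is $d$. We measure density by the *effective degree* $\|c\|_1^2/\|c\|^2$, which equals $k$ for a vector with $k$ nonzero entries of equal magnitude. Put
$$\beta=\theta-2\alpha,\qquad\text{so that}\qquad \kappa^\beta=(L/\kappa)^{d/n}.$$

**Theorem 4** (The price of separation). *Assume (H), fix $\varepsilon\in(0,1)$, and suppose $\varepsilon\le\beta\le1$. W.h.p., whenever a minimizer for an admissible penalty isolates $\mathcal S_\ell$, with block $B$,*
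$$\frac{\|c_j\|_1^2}{\|c_j\|^2}\le m\,\kappa^{-(\beta-\varepsilon)}\quad\text{for all }j\in I_\ell,\qquad\qquad \|B\|_*\ge d\,\kappa^{(1+\beta-\varepsilon)/2}.$$
*If the penalty is LRSSC, then necessarily $\lambda\ge\kappa^{(\beta-\varepsilon)/2}/\sqrt m$.*

When $d=o(n)$, both $\kappa^\theta$ and $\kappa^\beta$ equal $L^{d/n}\kappa^{o(1)}$. Theorem 3(b), and Theorem 4 with $\varepsilon/2$, then give the following.

**Corollary 1** (Critical weight). *Assume (H), $d=o(n)$ and $\varepsilon\le\theta\le1-\varepsilon$ for a fixed $\varepsilon>0$. Let*
$$\lambda^*=L^{d/2n}/\sqrt m.$$
*For any deterministic $\lambda\ge\lambda^*\kappa^{\varepsilon}$, LRSSC has SEP w.h.p. Conversely, w.h.p. it isolates no subspace for any $\lambda\le\lambda^*\kappa^{-\varepsilon}$.*

This establishes, in this regime, the phase transition in $\lambda$ anticipated in [1, Remark 2]. In the same regime, Theorem 3(b) shows that LRSSC attains the exponent of the nuclear norm bound in Theorem 4. One instance is $\kappa=e^{\sqrt{\log d}}$, $n=d\sqrt{\log d}$ and $L=\sqrt d$, where $\theta\to1/2$.

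## 5 Conclusion and future works

Under (H), no admissible spectral term moves the separation threshold of SSC. Our converses concern exact separation only. They do not preclude successful spectral clustering afterwards, and a small effective degree does not imply a disconnected graph.

Three questions remain open here:

- The sharp threshold for $d>n/2$.
- The exact critical weight when $d/n$ is constant, where our exponents $\beta$ and $\theta$ differ by $2d/n$.
- Penalties outside Definition 1, such as the operator norm, row-group norms and the trace lasso.

# Supplementary material

Section A proves the deterministic result, Section B the probabilistic lemmas, and Section C the remaining theorems. Throughout, $K_0$ and $c_0$ denote large and small positive absolute constants, and $R=\kappa L=N/d$.

## A Proof of Theorem 1 (the deterministic result)

By optimality there are $S\in\partial f_1(C)$, $G\in\partial f_2(C)$, a diagonal $D$ and $\Lambda=[\nu_1,\dots,\nu_N]$ with
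$$S+G=X^T\Lambda+D.$$
Fix $j\in I_\ell$, and let $s_j,g_j$ be the $j$th columns of $S,G$. Since $C_{jj}=0$ and $Xc_j=x_j$,
$$\langle\nu_j,x_j\rangle=\langle s_j+g_j,c_j\rangle.$$
By the subgradient inequality, this is at least the decrease in $f$ caused by erasing $c_j$. That decrease is positive, so $\nu_j\ne0$.

**The column-wise term.** Let $a_1=\max_{i'\notin I_\ell}|S_{i'j}|$, attained at $i'$. Take any nonzero entry $C_{ij}$ and move it to the empty position $(i',j)$, giving it the sign of $S_{i'j}$. This does not change $f_1$, so the subgradient inequality gives $S_{ij}C_{ij}\ge a_1|C_{ij}|$. Summing over $i$ gives $\langle s_j,c_j\rangle\ge a_1\|c_j\|_1$.

**The spectral term.** By [11], there is a full SVD $C=U\operatorname{diag}(\sigma)V^T$ such that $G=U\operatorname{diag}(\xi)V^T$ with $\xi\in\partial F(\sigma)$. Let $a_2=\max\{|\xi_i|:\sigma_i=0\}$, with $a_2=0$ if $C$ is invertible. The same exchange argument, or a sign flip in the invertible case, gives $\xi_i\ge a_2$ whenever $\sigma_i>0$. Hence
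$$\langle g_j,c_j\rangle=\sum_i\xi_i\sigma_iV_{ji}^2\ \ge\ a_2\,[(C^TC)^{1/2}]_{jj}=a_2\varphi_j.$$

For $\sigma_i>0$, $\xi_i$ is the partial derivative of $F$. By symmetry, equal positive singular values therefore have equal $\xi_i$. Choose a polynomial $\pi$ with $\pi(\sigma_i^2)=\xi_i/\sigma_i$ for all $\sigma_i>0$. Then
$$G=C\,\pi(C^TC)+W,\qquad \|W\|=a_2.$$
The first summand isolates $\mathcal S_\ell$, because $C$ does. Thus $\sum_{i\notin I_\ell}G_{ij}^2\le a_2^2$.

**Combining the two.** For $i\notin I_\ell$ we have $\langle x_i,\nu_j\rangle=S_{ij}+G_{ij}$. Among any $\lceil k\rceil$ such indices, one has $|G_{ij}|\le a_2/\sqrt k$. Therefore $r_k^{(\ell)}\|\nu_j\|\le a_1+a_2/\sqrt k$. Since $\langle\nu_j,x_j\rangle\le\|\nu_j\|$,
$$r_k^{(\ell)}\big(a_1\|c_j\|_1+a_2\varphi_j\big)\le a_1+a_2/\sqrt k.$$
If $r_k^{(\ell)}=0$, then (2) is trivial. Otherwise $a_1+a_2>0$, because $\nu_j\ne0$, and (2) follows.

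For LRSSC we have $a_1\le\lambda$, $a_2\le1$ and $\langle\nu_j,x_j\rangle=\lambda\|c_j\|_1+\varphi_j$. This gives (3). ∎

We also record a lower bound on $\varphi_j$. With $Y=X^{(\ell)}$, the identity $Y=YB$ gives $Y^TY\preceq\|Y\|^2B^TB$. The square root is operator monotone, so
$$(B^TB)^{1/2}\succeq(Y^TY)^{1/2}/\|Y\|\succeq Y^TY/\|Y\|^2.$$
The columns of $Y$ are unit vectors, and hence
$$\varphi_j\ge\|X^{(\ell)}\|^{-2}. \tag{4}$$

## B Estimates for the random model

### B.1 Standard facts

Let $Z$ be $\sqrt d$ times a coordinate of a uniform unit vector in $\mathbb R^d$, and let $q(t)=\Pr(|Z|\ge t)$.

**(F1)** We have $q(t)\le2e^{-t^2/2}$ [12]. Integrating the density, which is proportional to $(1-z^2/d)^{(d-3)/2}$, over $[t,t+1]$ gives
$$q(t)\ge c_0\exp\!\Big(-\frac{(t+1)^2}{2}-\frac{(t+1)^4}{2d}\Big)\qquad\text{if }(t+1)^2\le d/2.$$
Under (H), it follows that $q(t)=e^{-(1+o(1))t^2/2}$ whenever $t\to\infty$ and $t^2=O(\log N)$.

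**(F2)** The projection of a fixed unit vector onto a uniform $d$-dimensional subspace has squared length in $(1\pm\delta)d/n$, except with probability $2e^{-c_0\delta^2d}$, for $\delta\le1$ [13].

**(F3)** If $m\ge d$, then $\|X^{(\ell)}\|^2\le K_0\kappa$ for all $\ell$, except with probability $2Le^{-m}$ [14, Theorem 5.39].

**(F4)** The symmetric convex hull of at most $m$ unit vectors in $\mathbb R^d$, where $m\ge2d$, has volume at most $(K_0\sqrt{\log\kappa/d})^d$ times that of the unit ball [15].

**(F5)** For independent uniform unit vectors $\omega_i\in\mathbb R^D$ and fixed coefficients $y$, we have $\|\sum_i y_i\omega_i\|\in[\|y\|/2,\,2\|y\|]$, except with probability $K_0e^{-c_0D}$. This is concentration on a product of spheres [16], since the function is $\|y\|$-Lipschitz with second moment $\|y\|^2$.

**(F6)** Let $p=\lceil3\log N\rceil$ and $[\zeta]_p=(\mathbb E|\zeta|^p)^{1/p}$. For at most $N$ independent random vectors $v_i$ in a Hilbert space,
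$$\Big[\big\|\textstyle\sum_i v_i\otimes v_i\big\|\Big]_p\le2\big\|\textstyle\sum_i\mathbb E\,v_i\otimes v_i\big\|+K_0\,p\,\big[\max_i\|v_i\|^2\big]_p.$$
This is Rudelson's argument [17]. Call the left side $E$. Symmetrize, and apply the noncommutative Khintchine inequality on the span of the $v_i$, which has dimension at most $N$. With Cauchy–Schwarz this gives
$$E\le\big\|\textstyle\sum_i\mathbb E\,v_i\otimes v_i\big\|+O\big((p\,[\max_i\|v_i\|^2]_p\,E)^{1/2}\big),$$
and one solves for $E$.

We also use Chernoff's bounds. A sum of independent indicators with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$. It is at least $t\ge6\mu$ with probability at most $2^{-t}$.

### B.2 The order-$k$ inradius

**Lemma B.1.** *For each $\eta\in(0,1/2]$ there is $K_1$ with the following property. Suppose that $m\ge d\ge K_1\log N$, $R\ge K_1$ and $dL\ge K_1n\log R$. Let $t\ge1$, and let $k$ be an integer with $K_1n\log R\le k\le Nq(t)/12$. Then, with probability at least $1-N^{-3}$, $r_k^{(\ell)}\ge(1-\eta)t/\sqrt n$ for all $\ell$.*

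*Proof.* By (F3) we may assume $\|X\|^2\le K_0R$. Fix a net of the unit sphere of $\mathbb R^n$ with mesh $\eta/(2\sqrt{K_0R})$. For large $K_1$ it can be chosen with at most $R^n$ points.

Fix a net point $v$. Call a subspace *good* if the projection of $v$ onto it has length at least $(1-\eta/2)\sqrt{d/n}$. By (F2), at least half of the subspaces are good, except with probability
$$2^L\big(2e^{-c_0\eta^2d}\big)^{L/2}\le R^{-2n}.$$

Condition on such subspaces and fix $\ell$. At least $N/3$ points lie in good subspaces other than $\mathcal S_\ell$. Each of them, independently, satisfies $|\langle x_i,v\rangle|\ge(1-\eta/2)t/\sqrt n$ with probability at least $q(t)$. So at least $2k$ of them do, except with probability $e^{-k/2}\le R^{-2n}$. A union bound over $v$ and $\ell$ leaves a total failure probability of at most $2Le^{-m}+(L+1)R^{-n}\le N^{-3}$.

Finally, every unit $u$ has a net point $v$ with $\|X^T(u-v)\|\le\eta/2$. At most $n\le k$ coordinates of this vector exceed $\eta/(2\sqrt n)$ in magnitude. Hence at least $k$ of the $2k$ points satisfy $|\langle x_i,u\rangle|\ge(1-\eta)t/\sqrt n$. ∎

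*Proof of Lemma 1.* Take $k=\lceil d\kappa^s\rceil$ and $t=\sqrt n\,\tau(s^*-\eta/2)$. Then
$$\frac{t^2}{2}=\frac{(s^*-\eta/2)\log\kappa}{\alpha},\qquad \log\frac{N}{d\kappa^s}=\frac{(\theta-\alpha s)\log\kappa}{\alpha}\ge\frac{s^*\log\kappa}{\alpha}.$$
So (F1) gives $Nq(t)\ge12k$ for large $d$. Also $n=d\log R/(\theta\log\kappa)\le d\log N$. Thus $n\log R\le d\kappa^{o(1)}$, which is $o(k)$ and $o(dL)$. Apply Lemma B.1 with $\eta/10$ in place of $\eta$, and note that $(1-\eta/10)^2(s^*-\eta/2)\ge s^*-\eta$. ∎

### B.3 Linear dependencies are spread out

**Lemma B.2.** *Assume (H). W.h.p., for every $\ell$ and every $y\in\mathbb R^N$ that vanishes on $I_\ell$ and has $Xy\in\mathcal S_\ell$,*
$$\|y\|\le K_0\sqrt{\log N/d}\ \|y\|_1.$$

*Proof.* We follow the restricted isometry argument of [18]. Let $My$ be the projection of $Xy$ onto $\mathcal S_\ell^\perp$, and fix a unit $y$ vanishing on $I_\ell$.

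Apply (F5) inside each subspace. The resulting vectors $X^{(i)}y_{I_i}$ are independent and rotation invariant, so (F5) applies again to their sum, conditionally on their lengths. This gives $\|Xy\|\in[1/4,4]$. The vector $Xy$ is independent of $\mathcal S_\ell$, and $n-d\ge n/2$. By (F2), $\|My\|\in[1/8,4]$, except with total probability $K_0Le^{-c_0d}$.

Let $h=\lfloor c_1d/\log N\rfloor$ with $c_1$ a small constant. Take a $1/100$-net of the unit sphere on each support of size $h$, which uses at most $(300N)^h$ points in all. A union bound shows that, w.h.p. and for all $\ell$,
$$\|y\|/14\le\|My\|\le5\|y\|\qquad\text{for all $h$-sparse $y$ vanishing on }I_\ell.$$

Now suppose $My=0$. Split $y$ into pieces $y_0,y_1,\dots$ of $h$ coordinates, in decreasing order of magnitude. Then $\sum_{i\ge1}\|y_i\|\le\|y\|_1/\sqrt h$ and $\|y_0\|\le70\sum_{i\ge1}\|y_i\|$. Hence $\|y\|\le71\|y\|_1/\sqrt h$. ∎

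### B.4 Proof of Lemma 2

We split the off-diagonal part of the Gram matrix of a block into a matrix with small entries and a matrix with small spectral norm. Identify $\mathcal S_\ell$ with $\mathbb R^d$ and put $Z_{ij}=\sqrt d\,\langle x_i,x_j\rangle$.

**The splitting.** Let $t=\sqrt d\,\tau(s+\eta/2)$ and $h(z)=\operatorname{sgn}(z)(|z|-t)_+$. By (F1),
$$\delta:=\mathbb E\,h(Z)^2=\int_0^\infty2z\,q(t+z)\,dz\le4e^{-t^2/2}=4\kappa^{-s-\eta/2}.$$
Let $\pi$ be the orthogonal projection of $h$ onto polynomials of degree at most $A$, in $L^2$ of the law of $Z$. Put $g=h-\pi$. Both $\mathbb E\,\pi(Z)^2$ and $\mathbb E\,g(Z)^2$ are at most $\delta$.

The moment matrix $(\mathbb EZ^{a+b})_{0\le a,b\le A}$ converges to the Gaussian one, which is positive definite. Consequently
$$|\pi(z)|\le K_A\sqrt\delta\,(1+|z|)^A$$
for a constant $K_A$ depending only on $A$. W.h.p. $|Z_{ij}|\le3\sqrt{\log N}$ for all $i\neq j$ in all blocks, and then $\pi(Z_{ij})=o(1)$ uniformly. So
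$$|Z_{ij}-g(Z_{ij})|\le t+o(1)\le\sqrt d\,\tau(s+\eta). \tag{5}$$
Let $H$ be the zero-diagonal matrix with entries $H_{ij}=g(Z_{ij})$. It remains to bound $\|H\|$.

**The population operator.** Let $T$ be the integral operator on the sphere with kernel $g(\sqrt d\,\langle x,y\rangle)$. By the Funk–Hecke formula, $T$ acts on spherical harmonics of degree $a$ as multiplication by $\mathbb E[g(Z)Q_a(Z)]$, where $Q_a$ is a polynomial of degree $a$. This vanishes for $a\le A$.

For $a>A$, the space of harmonics has dimension at least $\binom{d+A-1}{A+1}$, which exceeds $d^A\ge m$ for large $d$. The squared Hilbert–Schmidt norm of $T$ is $\mathbb E\,g(Z)^2\le\delta$. Therefore
$$\|T\|^2\le\delta/m.$$

**The sampled matrix.** For a uniformly random subset $I$ of the block, $H=4\,\mathbb E_IH_{I,I^c}$, where the submatrices are padded with zeros. Thus
$$[\|H\|^2]_p\le16\max_I\,[\|H_{I,I^c}\|^2]_p.$$
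Fix $I$. Given $(x_j)_{j\notin I}$, the rows $v_i$ of $H_{I,I^c}$ are independent. Their second-moment matrix $\Gamma$ is the Gram matrix of the functions $\psi_j=g(\sqrt d\,\langle x_j,\cdot\rangle)$ in $L^2$ of the sphere. By (F6),
$$[\|H_{I,I^c}\|^2]_p\le2m\,[\|\Gamma\|]_p+K_0\,p\,[\max_i\|v_i\|^2]_p.$$

For the first term, $\|\Gamma\|=\|\sum_j\psi_j\otimes\psi_j\|$, $\mathbb E\,\psi_j\otimes\psi_j=T^2$ and $\|\psi_j\|^2\le\delta$. A second use of (F6) gives $[\|\Gamma\|]_p\le(2+K_0p)\delta$.

For the second term, a maximum over at most $N$ variables costs a factor $N^{1/p}\le e$ in $[\cdot]_p$. For fixed $i$, the $Z_{ij}$ are independent copies of $Z$. The variable $Z$ is subgaussian, and $|g(z)|=O((1+|z|)^A)$. The scalar case of (F6) therefore gives $[\|v_i\|^2]_p\le2m\delta+(\log N)^{O(1)}$.

Altogether $[\|H\|^2]_p\le(m\delta+1)(\log N)^{O(1)}$. By Markov's inequality, $\|H\|^2$ is at most $e$ times this bound, except with probability $N^{-3}$. Since $1/d\le\kappa^{-1/A}$, w.h.p. every block satisfies
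$$\|H\|/\sqrt d\le\kappa^{o(1)}\big(\kappa^{1-s-\eta/2}+\kappa^{-1/A}\big)^{1/2}\le\kappa^{(1-s)/2-\gamma}. \tag{6}$$

**Conclusion.** Feasibility of $B$ gives
$$|J|=\sum_{j\in J}\sum_{i\ne j}\langle x_i,x_j\rangle B_{ij}.$$
Write $\langle x_i,x_j\rangle=(Z_{ij}-H_{ij})/\sqrt d+H_{ij}/\sqrt d$. Bound the first part by (5). Bound the second by (6) and the duality of the spectral and nuclear norms. ∎

**A consequence for single columns.** Let $c_j$ be a feasible column supported in its own block. Then $X(c_j-e_j)=0$ and $\|c_j\|_1\ge1$. Lemma B.2, applied with any other block as $\ell$, gives $\|c_j\|\le2K_0\sqrt{\log N/d}\,\|c_j\|_1$. Insert this into Lemma 2 with $s=1$ and $J=\{j\}$. W.h.p., all such columns satisfy
$$\|c_j\|_1\ge1/\tau(1+2\eta). \tag{7}$$

## C Proofs of the randomized results

### C.1 Proof of Theorem 2

Take $K$ large. The hypotheses give $R\ge\kappa^K\ge2^K$, $L\ge\sqrt R$ and $n\le d\log R$.

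Put $k=\lceil d\sqrt R\rceil$ and $t=\frac14\sqrt{\log R}\ge1$. By (F1), $q(t)\ge c_0R^{-1/4}$. So Lemma B.1 applies with $\eta=1/4$, and for all $\ell$,
$$r_k^{(\ell)}\ge\frac18\sqrt{\frac{\log R}{n}}\ge\frac18\sqrt{\frac{K\log\kappa}{d}}.$$

Let $j$ be the first index in $I_\ell$, and let $Q$ be the symmetric convex hull of the other points of that block. Put $\rho=\sqrt{d/\log\kappa}/(eK_0)$. If $x_j\in\rho Q$, then the whole segment $[0,x_j]$ lies in $\rho Q$. Given $Q$, the probability of this is at most the volume of $\rho Q$ divided by that of the unit ball. By (F4), that ratio is at most $e^{-d}$.

Outside these events, any feasible $C$ isolating $\mathcal S_\ell$ has $\|c_j\|_1\ge\rho$. By (4) and (F3), it also has $\varphi_j\ge1/(K_0\kappa)$. For large $K$,
$$\|c_j\|_1\,r_k^{(\ell)}\ge\frac{\sqrt K}{8eK_0}>1,\qquad \sqrt k\,\varphi_j\,r_k^{(\ell)}\ge\frac{R^{1/4}\sqrt{K\log2}}{8K_0\kappa}>1.$$
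This violates (2). The total failure probability is at most $N^{-3}+Le^{-d}+2Le^{-m}\le1/N$. ∎

### C.2 Proof of Theorem 3(a)

Here $L\ge\kappa$, because $\theta\ge1$ and $\alpha\le1/2$. Choose $\eta\le\varepsilon/10$ with $1/\eta$ an integer. W.h.p., (F3) and (7) hold, and Lemmas 1 and 2 hold for all of the finitely many multiples $s$ of $\eta$ to which they apply. Suppose that a minimizer isolates $\mathcal S_\ell$, with block $B$.

**Step 1: a scale that carries the nuclear norm.** The indices with $\varphi_j<\|B\|_*/(2m)$ contribute at most half of $\sum_j\varphi_j=\|B\|_*$. The others fall into $O(\log m)$ dyadic ranges. So there is a nonempty set $J$ such that, with $\varphi=\min_{j\in J}\varphi_j$,
$$\|B\|_*\le K_0(\log m)\,|J|\,\varphi.$$
Put $w=\max\{0,-\log\varphi/\log\kappa\}$. By (4) and (F3), $w\le1+\eta$ for large $d$.

**Step 2: a column at that scale has large $\ell_1$ norm.** We claim that some $j\in J$ satisfies
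$$\|c_j\|_1\ge1/\tau(1-w+4\eta). \tag{8}$$
If $w=0$, this follows from (7). Otherwise $\varphi=\kappa^{-w}$. Let $s$ be the least positive multiple of $\eta$ with $s\ge1-2w$. Then $s\le1$, and the last term in Lemma 2 is at most
$$K_0\kappa^{-\gamma}(\log m)\,|J|=o(|J|).$$
So the average of $\|c_j\|_1$ over $J$ is at least $1/\tau(s+2\eta)$. Since $s\le\max\{1-2w,0\}+\eta\le1-w+2\eta$, the claim follows.

**Step 3: that column violates Theorem 1.** Let $s'$ be the least multiple of $\eta$ with $s'\ge2w+\eta$, and put $k=d\kappa^{s'}$. Then $s'\le2w+2\eta\le3$. Because $\alpha\le1/2$,
$$\theta-\alpha s'\ge1+\varepsilon-w-\eta\ge1-w+9\eta.$$
Lemma 1 gives $r_k^{(\ell)}\ge\tau(1-w+8\eta)$. By (8), $\|c_j\|_1r_k^{(\ell)}>1$. Also
$$\sqrt k\,\varphi_j\,r_k^{(\ell)}\ge\sqrt d\,\kappa^{\eta/2}\,\tau(\eta)>1.$$
This contradicts (2). ∎

### C.3 Proof of Theorem 3(b)

Put $\eta=\varepsilon/10$. As in [1], we first solve LRSSC on each block $Y=X^{(\ell)}$ alone. This problem is feasible almost surely. Let $B_\ell$ be a solution, with multipliers
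$$Y^T\Lambda+D=\lambda S+G,\qquad |S_{ij}|\le1,\quad \|G\|\le1,\quad D\text{ diagonal}.$$
Choose $\Lambda$ of least Frobenius norm. Its columns $\nu_j$ then lie in $\mathcal S_\ell$ and depend only on $Y$. They are nonzero, as in Section A. For every zero-diagonal $B'$ with columns $b_j'$, the subgradient inequality gives
$$f(B')\ge f(B_\ell)+\sum_j\langle\nu_j,\,Yb'_j-x_j\rangle. \tag{9}$$

**Step 1: the dual vectors are short.** Let $s=\theta+5\eta\le1$ and $k=m\kappa^{-s}\ge d$. Fix a unit $v\in\mathcal S_\ell$. By (F1), the expected number of points in the block with $|\langle x_i,v\rangle|\ge\tau(s-\eta/2)$ is at least $k\kappa^{\eta/3}$.

Apply Chernoff's bound over a $1/d$-net of size at most $(3d)^d$. W.h.p., for every $\ell$ and every unit $u\in\mathcal S_\ell$, at least $k+1$ points of the block have $|\langle x_i,u\rangle|\ge\tau(s-\eta)$.

For $i\ne j$ we have $|\langle x_i,\nu_j\rangle|\le\lambda+|G_{ij}|$, and $\sum_iG_{ij}^2\le1$. So $\tau(s-\eta)\|\nu_j\|\le\lambda+1/\sqrt k$. The assumption on $\lambda$ gives $1/\sqrt k=o(\lambda)$. Hence
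$$\|\nu_j\|\le\lambda/\tau(\theta+3\eta). \tag{10}$$

**Step 2: incoherence.** Let $u_j=\nu_j/\|\nu_j\|$. We claim that w.h.p., for all $\ell$ and all $j\in I_\ell$,
$$\langle u_j,Xy\rangle\le\tau(\theta+2\eta)\,\|y\|_1\quad\text{whenever $y$ vanishes on $I_\ell$ and }Xy\in\mathcal S_\ell. \tag{11}$$

The vector $u_j$ is independent of the other blocks. Each assertion in the next two paragraphs fails with probability $o(1/N)$, so we may take a union bound over $j$.

By (F2), the squared projection of $u_j$ onto every other subspace is at most $(1+\eta/2)\alpha$. Given those subspaces, each outside point independently has $|\langle x_i,u_j\rangle|>\tau(\theta+\eta)$ with probability at most
$$2\exp\Big(-\frac{(\theta+\eta)\log\kappa}{(1+\eta/2)\alpha}\Big)\le2R^{-1}\kappa^{-\eta/2}.$$
Here we used $(\theta+\eta)/(1+\eta/2)\ge\theta+\eta/3$, $\alpha\le1/2$ and $\theta\log\kappa=\alpha\log R$.

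By Chernoff's bound, at most $12d\kappa^{-\eta/2}+6\log N$ outside points exceed this level. Each outside point is marginally uniform on the sphere of $\mathbb R^n$, so all have $|\langle x_i,u_j\rangle|\le3\sqrt{\log N/n}$.

The vector $e$ of excesses over $\tau(\theta+\eta)$ therefore satisfies $\|e\|^2=o(1/\log N)$. By Lemma B.2,
$$\langle u_j,Xy\rangle\le\tau(\theta+\eta)\|y\|_1+\|e\|\,\|y\|\le\big(\tau(\theta+\eta)+o(d^{-1/2})\big)\|y\|_1.$$
This proves (11).

**Step 3: comparison.** Let $C$ be feasible for (1). Let $y_j$ be the part of $c_j$ outside its own block. Then $Xy_j$ lies in the subspace of $x_j$. The nuclear norm of $C$ is at least the sum of the nuclear norms of its diagonal blocks. Applying (9) to those blocks gives
$$f(C)\ge\sum_\ell f(B_\ell)+\sum_j\big(\lambda\|y_j\|_1-\langle\nu_j,Xy_j\rangle\big).$$
By (10) and (11), each term of the last sum is positive unless $y_j=0$. The block-diagonal matrix formed by the $B_\ell$ is feasible and has value $\sum_\ell f(B_\ell)$. Thus every minimizer has SEP, and each of its blocks $B$ solves the single-block problem. Finally,
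$$\|B\|_*\le f(B_\ell)=\sum_{j\in I_\ell}\langle\nu_j,x_j\rangle\le\lambda m\sqrt d.$$

For SSC, run the same argument with $\lambda=1$, $G=0$ and no nuclear norm. ∎

### C.4 Proof of Theorem 4

Put $\eta=\varepsilon/10$ and $k=d\kappa^{2+\eta}$. Since $\beta>0$, we have $L\ge\kappa$. Lemma 1 gives $r_k^{(\ell)}\ge\tau(\beta-2\eta)$, which exceeds $1/\sqrt d$ for large $d$.

By (4) and (F3), $\sqrt k\,\varphi_j\,r_k^{(\ell)}\ge\kappa^{\eta/2}/K_0>1$ for every $j\in I_\ell$. So (2) forces
$$\|c_j\|_1\le1/\tau(\beta-2\eta)\le\sqrt d\qquad\text{for all }j\in I_\ell.$$

Apply Lemma 2 with $s=\beta-4\eta$. Since $\tau(s+\eta)/\tau(\beta-2\eta)\le1-\eta/2$, its first term is at most $(1-\eta/2)|J|$. For large $d$ it follows that
$$\|B_J\|_*\ge|J|\,\kappa^{(s-1)/2}\qquad\text{for every }J.$$
Taking $J=\{j\}$ gives $\|c_j\|^2\ge\kappa^{s-1}$, so the effective degree is at most $d\kappa^{1-s}=m\kappa^{-s}$. Taking $J=I_\ell$ gives $\|B\|_*\ge d\kappa^{(1+s)/2}$.

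In particular, some $j$ has $\varphi_j\ge\kappa^{(s-1)/2}$. For LRSSC, (3) gives $\varphi_j\le\lambda\sqrt d+1/\kappa$. Hence $\lambda\ge\kappa^{s/2}/(2\sqrt m)$. Since $s=\beta-2\varepsilon/5$, all three claims follow. ∎
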